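# Convex Message-Passing Can Converge to the Wrong Point: A Sharp Curvature Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The inference algorithms of Hazan and Shashua are instances of two schemes, one sequential and one parallel, for minimizing $f(b)+\sum_i h_i(b)$. Both schemes were stated to converge whenever $f$ is strictly convex and the $h_i$ are convex and proper. We determine how far such a guarantee can go. If the curvature of $f$ at scale $x$ degenerates by at most a factor $\ln^2(1/x)$, both schemes converge with no constraint qualification. The exponent 2 is optimal: for every larger exponent we construct two convex sets on which the iterates converge to a feasible point far from the minimizer. In particular, $\sum_j|b_j|^p$ is reliable only for $p=2$, and the entropy fails on distributions with 13 states. We also show that one scalar rescaling of the messages per round makes the parallel scheme converge without any curvature bound.

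## 1 Introduction

Convex free energies are attractive for approximate inference because they can be minimized by local updates with a convergence guarantee. Hazan and Shashua (2008) obtain such updates from two general block-update schemes for $f(b)+\sum_i h_i(b)$. Their framework asks only that $f$ be strictly convex and differentiable, and it explicitly lets the $h_i$ be indicators of arbitrary convex sets. In that case the sequential scheme is Dykstra's algorithm with Bregman projections.

Two kinds of convergence results are known. The first treats the algorithm as dual block ascent and assumes a constraint qualification, so that a dual optimum exists (Tseng, 1993). The second allows the sets to be tangent and restricts $f$ instead. For quadratic $f$, a nonempty intersection suffices (Boyle & Dykstra, 1986; Gaffke & Mathar, 1989). This extends to co-finite Legendre functions with a continuous positive definite Hessian, provided the intersection meets the interior of the domain of $f$ (Bauschke & Lewis, 2000). Other sufficient conditions and quantitative versions appear in (Censor & Reich, 1998; Bregman et al., 1999; Pinto & Pischke, 2024). For the entropy, Dykstra (1985) proved convergence under a condition on the iterates, and Winkler (1990) stated that no such condition is needed.

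These results leave open whether the Hessian assumption reflects a real obstruction. The answer does not follow from them even for $f(b)=\sum_j b_j^4$.

In this paper we show that the obstruction is real and locate it. Curvature that vanishes or blows up like $\ln^2(1/x)$ is harmless, while any higher power of the logarithm defeats both schemes. The failure occurs in finite dimension, with two sets, exact arithmetic and the prescribed initialization. The iterates converge and the blocks come to agree, so a stopping rule based on either of these properties accepts the wrong answer.

Building a convex object around an intended trajectory is a familiar device (Hundal, 2004; Bolte & Pauwels, 2022). The new ingredient is a pair of message groups that take turns hiding the minimizer, using the curvature of $f$ to control their speeds. Our convergence proof follows the outline of Boyle–Dykstra and Gaffke–Mathar, with Hardy's inequality supplying the logarithmic room.

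## 2 Terminology and Problem Setup

We call $f:\mathbb R^m\to\mathbb R$ *admissible* if it is differentiable and strictly convex, and $f(b)/\|b\|\to\infty$ as $\|b\|\to\infty$. Its Bregman divergence is
$$D_f(b,b')=f(b)-f(b')-\langle\nabla f(b'),b-b'\rangle .$$
Throughout, $h_1,\dots,h_n$ are closed proper convex functions whose domains have a common point. The problem
$$\min_b\ f(b)+\sum_{i=1}^n h_i(b)\tag{1}$$
then has a unique minimizer $\hat b$, whose value we denote by OPT. The two schemes of (Hazan & Shashua, 2008) are as follows.

**Algorithm 1 (Sequential).** Start with all $\lambda_i=0$. In each round, for $i=1,\dots,n$ in turn, set
$$\mu_i\leftarrow\sum_{j\ne i}\lambda_j,\qquad b_i\leftarrow\arg\min_b\{f(b)+h_i(b)+\langle\mu_i,b\rangle\},\qquad \lambda_i\leftarrow-\mu_i-\nabla f(b_i).$$

**Algorithm 2 (Parallel).** Start with all $\mu_i=0$. In each round, for all $i$, set
$$b_i\leftarrow\arg\min_b\{\tfrac1n f(b)+h_i(b)+\langle\mu_i,b\rangle\},\qquad \lambda_i\leftarrow-\mu_i-\tfrac1n\nabla f(b_i),$$
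and then set $\mu_i\leftarrow-\lambda_i+\frac1n\sum_j\lambda_j$.

An algorithm *converges to* a point if all its outputs $b_i$ do. Running it *on a list of sets* means taking their indicators as the $h_i$.

A *kernel* $\varphi$ is either an admissible function of one variable or the entropy kernel $x\ln x-x$ on $[0,\infty)$. A kernel and an energy vector $E$ define
$$f(b)=\sum_{j=1}^m\varphi(b^j)+\langle E,b\rangle ,\tag{2}$$
where superscripts on vectors denote coordinates.

## 3 A Curvature Threshold for Sequential and Parallel Message Passing

Let $\Lambda(x)=\ln(e+1/x)$. The first theorem is proved in Appendix B.1.

**Theorem 1 (Convergence).** *Let $f$ be admissible, and let $\gamma_1,\gamma_2\ge0$ with $\gamma_1+\gamma_2\le2$. Suppose that every bounded set has a constant $M$ such that*
$$M^{-1}\xi^2\Lambda(\xi)^{-\gamma_1}\le D_f(b,b')\le M\xi^2\Lambda(\xi)^{\gamma_2},\qquad \xi=\|b-b'\|,\tag{3}$$
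*for all distinct $b,b'$ in that set. Then Algorithms 1 and 2 converge to $\hat b$ for all $h_1,\dots,h_n$.*

A continuous positive definite Hessian gives (3) with $\gamma_1=\gamma_2=0$. Our main result is the matching counterexample.

**Theorem 2 (Convergence to a wrong point).** *Let $\varphi$ be a kernel that is $C^3$ with $\varphi''>0$ on an interval $(0,x_0)$, $x_0<1$. Suppose that on this interval*
$$\frac{\gamma}{\ln(1/x)}\le\frac{|x\varphi'''(x)|}{\varphi''(x)}\le M\tag{4}$$
*for some $M$ and some $\gamma>2$. There is a dimension $m=m(\gamma)$, equal to 13 if $\gamma\ge34$, with the following property. For every $\delta\in(0,\frac13)$ there are an energy $E$, a compact convex subset $C$ of the probability simplex in $\mathbb R^m$, and a coordinate involution $\sigma$ with fixed subspace $L$, such that:*

1. *$C\cap L=C\cap\sigma C$ is a segment $[\bar b,\hat b]$, on which the function (2) is minimized at $\hat b$.*
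2. *Algorithm 1 on $(C,L)$ and Algorithm 2 on $(C,\sigma C)$ are well defined and converge to $\bar b$.*
3. *The total variation distance between $\bar b$ and $\hat b$ is $1-3\delta$.*

Call a real-valued kernel *reliable* for an algorithm if the algorithm converges to $\hat b$ for all $m$, $E$ and $h_1,\dots,h_n$.

**Corollary.** *For each of Algorithms 1 and 2:*

*(a) The kernel with $\varphi''(x)=\Lambda(|x|)^{\gamma}$, $\gamma\in\mathbb R$, is reliable if and only if $|\gamma|\le2$.*

*(b) The kernel $|x|^p$, $1<p<\infty$, is reliable if and only if $p=2$. For every other $p$ it fails in $\mathbb R^{13}$.*

*(c) With the entropy kernel, the algorithm can converge to a wrong distribution on 13 states.*

For (b) and (c), the middle term of (4) is the constant $|p-2|$, with $p=1$ for the entropy. Thus (4) holds near zero with $\gamma=34$ unless $p=2$, where Theorem 1 applies. Part (a) is checked in Appendix B.2.

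In (c) one may replace $L$ by its intersection with the simplex. This normalizes the second output by a factor tending to 1. It also adds a constant vector to $\lambda_2$, which does not affect minimization over $C$. Algorithm 1 is then Dykstra's iterated $I$-projection of the positive distribution proportional to $e^{-E}$. Both sets contain positive distributions and the true projection has finite divergence. Convergence of that procedure therefore requires an additional hypothesis even on a finite space, contrary to the unconditional claim announced in (Winkler, 1990).

## 4 A Convex Set That Misleads Both Algorithms

We now construct the example. The three lemmas stated here are proved in Appendix A.

**Reduction to one recursion.** Write $b=(s,u,v)$ with $s\in\mathbb R^3$ and $u,v\in\mathbb R^{1+2N}$, and let $\sigma$ exchange $u$ and $v$. The energy will be supported on $s$. Define the imbalance, midpoint and velocity of $b$ by
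$$d(b)=u-v,\qquad x(b)=\frac{u+v}2,\qquad V^i(b)=\frac{\varphi'(u^i)-\varphi'(v^i)}2 .$$
Both algorithms reduce to the following recursion, started at $y=0$:
$$b\leftarrow\arg\min_{b\in C}\{f(b)+\langle y,d(b)\rangle\},\qquad y\leftarrow y+V(b).\tag{5}$$

In Algorithm 1 we have $\lambda_2=(0,y,-y)$ and $b_1=b$. The output $b_2$ keeps $s$ and replaces $u^i,v^i$ by the point between them where $\varphi'$ equals the average of $\varphi'(u^i)$ and $\varphi'(v^i)$. Hence $\lambda_2$ increases by $\nabla f(b_1)-\nabla f(b_2)=(0,V,-V)$.

In Algorithm 2 we have $\mu_1=-\mu_2=\frac12(0,y,-y)$, $b_1=b$ and $b_2=\sigma b$. The message $\mu_1$ increases by $\frac14(\nabla f(b)-\nabla f(\sigma b))=\frac12(0,V,-V)$.

**The idea.** Set
$$\bar b=((1-2\delta,\delta,\delta),0,0),\qquad \hat b=((\delta,1-2\delta,\delta),0,0).$$
Recursion (5) overlooks $\hat b$ as long as a point near $\bar b$ earns a sufficiently negative term $\langle y,d\rangle$. This needs coordinates where $y$ and $d$ have opposite signs, and the update erodes them at speed about $|d^i|\varphi''(x^i)/2$. We place the midpoints of one group of coordinates where the curvature is low, so that erosion is slow. Meanwhile a second group, placed where the curvature is high, grows much larger at little cost. The groups then exchange roles.

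Old points of $C$ must not become attractive again when their group grows. The next lemma provides growth directions that prevent this. Fix $\alpha=\min\{2,(\gamma-2)/16\}$, so that $2+15\alpha<\gamma$.

**Lemma 1.** *There are an integer $N$, a bounded sequence $z_1,z_2,\dots\in[1,\infty)^N$ and linear forms $A_r$ with*
$$A_r(z_r)=1,\qquad A_r(z_{r'})\le-1\ \ (r'>r),\qquad \|A_r\|=O(r^\alpha).$$
*One can take $N=2$ if $\alpha=2$, and $N=\lceil2/\alpha\rceil+2$ otherwise.*

The dimension in Theorem 2 is $m=4N+5$.

**Stages.** Divide the coordinates of $y$ into a *clock* $y^0$ and two *banks* of $N$ coordinates each. Write $y[r]$ for bank number $r\bmod2$. The run has stages $k\ge k_0=3r_0+2$, where $r_0$ is sufficiently large. Put
$$q_k=k^\alpha,\qquad X_k=(k!)^\alpha,\qquad \varepsilon_k=k^{-1-\alpha},\qquad c_k=1+\sum_{j\ge k}\varepsilon_j,\qquad \rho_k=k^{-(\ln k)/2}.$$

The intended direction of motion in stage $k$ is a vector $w_k$. It has $w_k^0=1$, it has $w_k[r]=z_r$ if $k=3r$, and it is zero elsewhere. Let $F_k$ be its support. The bank that grows in stage $3r$ supplies the negative term in stages $3r+2,3r+3,3r+4$. Accordingly we set $r(k)=\lfloor(k-2)/3\rfloor$.

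Let $Y$ be the vector with $Y[r_0]=X_{3r_0}z_{r_0}$ and all other entries zero. Let $Y_k$ denote the value of $y$ at the end of stage $k$, with $Y_{k_0-2}=Y_{k_0-1}=Y$. Define the linear forms
$$B_k(y)=\frac{\langle w_k,y\rangle}{\|w_k\|^2X_k},\qquad P_r(y)=\frac{A_r(y[r])}{A_r(Y_{3r}[r])},\qquad \ell_k=\varepsilon_kB_k-c_kP_{r(k)}.\tag{6}$$

**The energy and the vertices.** On the three coordinates of $s$, let
$$E=\big(-\varphi'(\delta),\ -\varphi'(1-2\delta),\ \|Y\|_1\big).$$
Let $f_0(b)=f(b)-\|Y\|_1s^3$, and put
$$\Gamma=2(1-3\delta)\big(\varphi'(1-2\delta)-\varphi'(\delta)\big),\qquad K=2\Gamma+2 .$$

By (4), $\varphi''$ is strictly monotone near zero. Of the two numbers $e^{-k}$ and $k^{-\ln k}$, call the one with larger $\varphi''$ the *fast level* of stage $k$, and the other its *slow level*. The vertex $a_k$ is specified by three rules:

- Its imbalance $d_k$ satisfies $\langle d_k,y\rangle=K\ell_k(y)$ for all $y$.
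- Its midpoint is the fast level on $F_k$ and the slow level elsewhere.
- It has $s^2=\delta$ and $s^3=\delta+\langle Y,d_k\rangle/\|Y\|_1$, and $s^1$ makes its entries sum to 1.

Since $3r(k+1)\le k-1$, both $a_k$ and $a_{k+1}$ are determined before stage $k$ begins. The following procedure therefore defines all the $a_k$ and $Y_k$.

**Algorithm 3 (Reference Run).** Start at $y=Y$. For $k=k_0,k_0+1,\dots$, with $\Delta_k=\ell_k-\ell_{k+1}$:

1. *Vertex phase.* While $\Delta_k(y)\le-\rho_k$, select $b=a_k$ and set $y\leftarrow y+V(b)$.
2. *Edge phase.* Then, while $\Delta_k(y)\le\rho_k$, select the minimizer $b$ of $f_0(b)+\langle y,d(b)\rangle$ on $[a_k,a_{k+1}]$ and set $y\leftarrow y+V(b)$.

A value of $y$ in stage $k$ is *late* if it occurs at or after the end of the vertex phase. In particular, $Y_k$ is late.

**Lemma 2.** *Every stage is well defined and finite. The $a_k$ are positive probability vectors with $\|a_k-\bar b\|=O(k^{-\ln k})$. There are numbers $\tau_k\in[0.9,1.1]$ such that every late $y$ of stage $k$ satisfies*
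$$\|y-Y_{k-1}-\tau_kX_kw_k\|_\infty\le\varepsilon_kq_k^{-7}X_k.\tag{7}$$

Let $C$ be the convex hull of the compact set $\{\bar b,\hat b\}\cup\{a_k:k\ge k_0\}$.

**Lemma 3.** *Every point selected by the reference run minimizes $f_0(b)+\langle y,d(b)\rangle$ over all of $C$, for the current $y$.*

**Proof of Theorem 2:** On $C$ we have $\|Y\|_1(s^3-\delta)=\langle Y,d(b)\rangle$. Thus $f+\langle y,d\rangle$ and $f_0+\langle y+Y,d\rangle$ differ by a constant on $C$. By Lemma 3 and strict convexity, recursion (5) is exactly the reference run, with $y$ shifted by $Y$. By Lemma 2 its outputs converge to $\bar b$, and hence so do the outputs $b_2$ of both algorithms.

Every $a_k$ has positive clock imbalance $d_k^0$. Hence $d^0\ge0$ on $C$, with equality exactly on $[\bar b,\hat b]$, and $d^0\le0$ on $\sigma C$. This identifies both intersections. The derivatives of $f$ in $s^1$ and $s^2$ vanish at $\hat b$, so $\hat b$ is the minimizer on the segment. Finally, $\frac12\|\bar b-\hat b\|_1=1-3\delta$. □

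## 5 Restoring Convergence by Rescaling the Messages

In the counterexample the quantity $\sum_i\langle\mu_i,b_i\rangle$ of Algorithm 2 eventually stays below a negative constant. Excluding negative values turns out to be enough. For messages with $\sum_i\mu_i=0$, define the concave dual function
$$Q(\mu)=\sum_i\min_b\{\tfrac1nf(b)+h_i(b)+\langle\mu_i,b\rangle\}\ \le\ \mathrm{OPT}.$$

**Algorithm 4 (Rescaled Parallel).** Run Algorithm 2, but before each round replace $\mu$ by $\theta\mu$, where $\theta$ maximizes $Q(\theta\mu)$ on $[0,1]$.

The derivative at $\theta=1$ is $\sum_i\langle\mu_i,b_i\rangle$, so the line search is needed only when this number is negative.

**Theorem 3.** *Algorithm 4 converges to $\hat b$ for every admissible $f$ and all $h_1,\dots,h_n$. The same holds for (2) with the entropy kernel, provided (1) has finite value and the domain of each $h_i$ contains a positive vector.*

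The proof is in Appendix B.3.

## 6 Summary and Discussion

We have addressed two issues: when the general schemes are correct as they stand, and how to proceed when they are not.

On the first, strict convexity is insufficient, and on the scale of powers of the logarithm the boundary is exactly $\ln^2$. The counterexample does not apply to the plain convex free energy with positive potentials. There the constraints are linear and uniform beliefs are strictly feasible, so a dual optimum exists. It does apply once general convex constraints on the beliefs are added. By the product-space formulation in Appendix B.1, part (c) of the Corollary is a failure of Algorithm 1 on a factor graph with one variable and two factors, whose beliefs are constrained to $C$ and $\sigma C$.

On the second, one global scalar per round repairs the parallel scheme.

Two questions remain. Our dimension grows like $1/(\gamma-2)$ near the threshold, and we do not know the critical exponent in a fixed dimension. Also, our set $C$ is not semialgebraic, and we do not know whether semialgebraic sets can defeat a polynomial $f$.

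## A Analysis of the Counterexample

Implicit constants depend only on $\varphi,\gamma,\delta$, and never on $k_0$. When discussing stage $k$ we abbreviate $q_k,\varepsilon_k,X_k$ to $q,\varepsilon,X$. For bounded $|j-k|$ we have $q_j\asymp q$, $\varepsilon_j\asymp\varepsilon$ and $X_j\asymp q^{j-k}X$. A quantity is *negligible* if it is $O(k^{-c})$ for every $c$. Examples are $\rho_k$ and $e^{O(k)}/X$.

### A.1 The Growth Directions

**Proof of Lemma 1:** For $\alpha=2$ take $z_r=(1,2-1/r)$ and
$$A_r(z)=z^1-2r(r+1)\big(z^2-(2-1/r)z^1\big).$$

Otherwise let $g=\lceil2/\alpha\rceil$. For $l=1,2,\dots$ in turn, list all points of the grid $2^{-l}\mathbb Z^g\cap[1,2]^g$. Let $\zeta_r$ be the $r$-th entry of this list and $l_r$ its level. Put
$$z_r=(1,\ \zeta_r,\ \|\zeta_r\|^2+1-4^{-l_r}).$$
Expanding the square shows that there is a linear form $G_r$ of bounded norm with
$$G_r(z_{r'})=\|\zeta_{r'}-\zeta_r\|^2+4^{-l_r}-4^{-l_{r'}}\quad\text{for all }r'.$$
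This is zero for $r'=r$ and at least $\frac34 4^{-l_r}$ for $r'>r$. Take $A_r(z)=z^1-3\cdot4^{l_r}G_r(z)$. Since $r\ge2^{g(l_r-1)}$, we have $4^{l_r}\le4r^\alpha$. □

### A.2 The Trajectory of the Reference Run

Integrating (4) gives three facts about the kernel.

**(K1)** Between $e^{-k-1}$ and $k^{-\ln k}$ we have $\varphi''\le e^{O(k)}$.

**(K2)** If $|d^i|\le x^i\le x_0/2$, then $V^i=\frac12d^i\varphi''(x^i)\,(1+O(|d^i|/x^i))$.

**(K3)** If $x$ lies between the fast levels of stages $k$ and $k+1$, and $x'$ lies between their slow levels, then
$$\frac{\varphi''(x)}{\varphi''(x')}\ge\Big(\frac{k}{\ln^2(k+1)}\Big)^{\gamma}\ge k^{2+15\alpha}=\frac{q^{13}}{\varepsilon^2}.$$

Next we record what follows if (7) holds through stage $k$. Put $\tau_{3r_0}=1$. For every late $y$ of stage $k$ and every $r\ge r_0$:

**(Y1)** $y\ge0$, $\|y\|=O(X)$ and $y^0\ge0.8X$.

**(Y2)** If $3r\le k\le3r+5$, then
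$$y[r]=X_{3r}\big(\tau_{3r}z_r+O(q^{-2})\big),\qquad A_r(Y_{3r}[r])\ge X_{3r}/2,\qquad P_r(y)=1+O(\varepsilon/q).$$

**(Y3)** If $k<3r$, then $y[r]=O(X_{3r-6})$.

Indeed, the clock never decreases, and its bounds follow by summing (7). The initially empty bank is nonnegative and $O(q^{-7}X)$ in stage $k_0$, because its imbalances there are nonnegative.

For the remaining claims, use induction on $r$. Bank $r$ enters stage $3r$ with sup norm at most $2X_{3r-6}\sup_j\|z_j\|_\infty$. It receives $\tau_{3r}X_{3r}z_r$ in that stage, and through stage $3r+5$ it otherwise receives only errors of size $O(\varepsilon q^{-2}X_{3r})$. This gives the first formula of (Y2), the entry bound for $r+2$, and the rest of (Y1) and (Y3). The other two formulas of (Y2) follow from $\|A_r\|=O(q)$.

The constants here derive from the explicit bound (7), so they do not accumulate. Apart from the lower bound on the clock, these properties also hold for $Y$, regarded as late in stage $k_0-1$.

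**Proof of Lemma 2:** Assume (7) for the stages before $k$. For $r\in\{r(k),r(k+1)\}$ we have $k-4\le3r\le k-1$ and $w_k[r]=0$. By (Y2),
$$P_r(Y_{k-1})=1+O(\varepsilon/q),\qquad \|P_r\|,\ \|d_k\|,\ \|d_{k+1}\|=O(q^5/X).\tag{8}$$
So $|d^i|/x^i$ is negligible on $[a_k,a_{k+1}]$, and the claims about $a_k$ follow.

*Vertex phase.* Let $\kappa$ be the value of $\varphi''$ at the fast level, and let $\nu=K\varepsilon\kappa/(2\|w_k\|^2X^2)$. By (K1), $\nu$ is negligible.

For $i\in F_k$, (K2) gives $V^i(a_k)=\nu Xw_k^i$ up to a negligible relative error. For $i\notin F_k$, (K2), (K3) and (8) give
$$|V^i(a_k)|=O\big(q^5X^{-1}\kappa\varepsilon^2q^{-13}\big)=O(\nu X\varepsilon q^{-8}).$$
After $\tau/\nu$ steps, with $\tau\le2$, we therefore have
$$y=Y_{k-1}+\tau Xw_k+O(\varepsilon q^{-8}X).$$
At this point $B_k(y)=\tau+O(1/q)$ and $B_{k+1}(y)=O(1/q)$, and the forms $P_r$ in (8) equal $1+O(\varepsilon/q)$. Since $c_k-c_{k+1}=\varepsilon$,
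$$\Delta_k(y)=\varepsilon\big(\tau-1+O(1/q)\big).$$
Hence the phase ends at some $\tau_k=1+O(1/q)$.

*Edge phase.* Take any $b\in[a_k,a_{k+1}]$, and now let $\kappa=\varphi''(x^0(b))$. The clock is at the fast level at both endpoints, so monotonicity gives $\varphi''(x^i(b))\le\kappa$ for all $i$. We estimate the terms of
$$K\Delta_k(V(b))=\sum_i(d_k^i-d_{k+1}^i)V^i(b).$$

- For the clock, $d_k^0\asymp\varepsilon/X$ and $d^0(b)\ge d_{k+1}^0\asymp\varepsilon/(qX)$. The term is positive and $\Omega(\kappa\varepsilon^2/(qX^2))$.
- For $i\in F_k\setminus\{0\}$, we have $d_k^i>0=d_{k+1}^i$. The term is nonnegative.
- For $i\in F_{k+1}\setminus\{0\}$, we have $d_k^i=0$ and $d_{k+1}^i=O(\varepsilon/(qX))$. The term is $O(\kappa\varepsilon^2/(q^2X^2))$.
- Every other coordinate is slow at both endpoints. By (K3) and (8), its term is $O(\kappa\varepsilon^2/(q^3X^2))$.

The clock dominates, so each step increases $\Delta_k$ by $\Omega(\kappa\varepsilon^2/(qX^2))$. Since $\kappa$ is bounded away from zero on the segment, the phase is finite.

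Each step has length $O(\kappa q^5/X)$, which is $O(q^6\varepsilon^{-2}X)$ times the increase it causes in $\Delta_k$. The steps before the last increase $\Delta_k$ by at most $2\rho_k$ in total, so their total length is a negligible multiple of $X$. By (K1), so is the length of the last step. This proves (7). □

### A.3 Optimality over the Whole Set

**Proof of Lemma 3:** Let $b$ be selected at $y$ in stage $k$. The point $b$ is positive, so it suffices to prove the first-order condition
$$\langle\nabla f_0(b),a-b\rangle+\langle y,d(a)-d(b)\rangle\ge0\tag{9}$$
for $a=\hat b$ and for every $a=a_j$. It then extends to $\bar b$ by continuity and to $C$ by linearity.

We first claim that
$$y\ge0,\qquad P_r(y)\le1+O(\varepsilon/q)\quad\text{uniformly in }r\ge r_0.\tag{10}$$
The vertex phase moves along a line, so it is enough to check late values of a stage $k'\in\{k-1,k\}$. Nonnegativity is (Y1). For $P_r$ there are three cases.

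- If $3r\le k'\le3r+5$, use (Y2).
- If $k'<3r$, then (Y3) gives $P_r(y)=O(q_{3r}^{-5})\le1$.
- If $k'>3r+5$, apply (Y2) to the index $r'>r$ of the same parity with $3r'\le k'\le3r'+5$. Lemma 1 gives $A_r(y[r])\le X_{3r'}(-0.9+O(1/q))<0$.

In both phases $\langle y,d(b)\rangle\le K(\ell_{k+1}(y)+\rho_k)$. Throughout the stage, $B_{k+1}(y)=O(1/q)$ and $P_{r(k+1)}(y)=1+O(\varepsilon/q)$. Hence
$$\langle y,d(b)\rangle/K\le-c_{k+1}+O(\varepsilon/q).\tag{11}$$

For $a=\hat b$, the second term of (9) is therefore at least $K/2=\Gamma+1$. We have $\|\nabla f_0(b)\|=O(k)$ for every kernel, including the entropy, and $\|b-\bar b\|=O(k^{-\ln k})$. So the first term is $-\Gamma+o(1)$, and (9) holds.

For $a=a_j$, the same bounds show that the first term of (9) has absolute value at most
$$\rho_k\ \text{ if } j\ge k-1,\qquad\quad O(kj^{-\ln j})\le(k-j)\varepsilon_j\ \text{ if } j\le k-2.\tag{12}$$
The last inequality uses $k\le j(k-j)$. Write the second term of (9) as $KT_j$. Since $K\ge1$, it suffices to show that $T_j$ is at least the bound in (12). By (6), (10) and (11),
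$$T_j\ge\Omega(\varepsilon_jy^0/X_j)+c_{k+1}-c_j-O(\varepsilon/q).\tag{13}$$

*Case $j\ge k+2$.* Here $c_{k+1}-c_j\ge\varepsilon_{k+1}$, so $T_j\ge\varepsilon/2\ge\rho_k$.

*Case $j\le k-2$.* Here $y^0\ge0.8X_{k-1}\ge0.8X_jq_j^{k-j-1}$ and $c_j-c_{k+1}\le(k-j+1)\varepsilon_j$. Thus
$$T_j\ge\varepsilon_j\big(\Omega(q_j^{k-j-1})-(k-j)-2\big)\ge(k-j)\varepsilon_j .$$

*Case $j=k-1$.* For late $y$ we have $y^0\ge0.8X$. In the edge phase, (13) then gives $T_j=\Omega(q\varepsilon)\ge\rho_k$.

In the vertex phase, $T_j=\Delta_{k-1}(y)$. At the start of the phase this exceeds $\rho_{k-1}\ge\rho_k$, by the stopping rule of stage $k-1$. At its end, $\ell_{k-1}(y)\ge-c_k+\Omega(q\varepsilon)$ while $\ell_k(y)\le-c_k+O(\varepsilon)$, so again $\Delta_{k-1}(y)\ge\rho_k$. Linearity covers the steps in between.

*Case $j\in\{k,k+1\}$.* In the edge phase, (9) holds because $b$ is optimal on the segment. In the vertex phase, (9) is trivial for $j=k$, and $T_{k+1}=-\Delta_k(y)\ge\rho_k$. □

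## B Convergence Proofs

### B.1 The Unmodified Algorithms

**Proof of Theorem 1:** Consider Algorithm 1 after its first round, and let $b$ be the most recent output. The updates maintain $\lambda_i\in\partial h_i(b_i)$ and $\nabla f(b)=-\sum_i\lambda_i$. Hence
$$g(z)=f(z)+\sum_i\big(h_i(b_i)+\langle\lambda_i,z-b_i\rangle\big)$$
is a minorant of the objective, and $g(z)=W+D_f(z,b)$ with $W=g(b)$. In particular,
$$W+D_f(\hat b,b)\le\mathrm{OPT}.\tag{14}$$
If the next output is $b'$, then the next value satisfies $W'\ge g(b')=W+D_f(b',b)$. So $W$ is nondecreasing, and the divergences between consecutive outputs are summable.

The outputs are bounded. Indeed, $D_f(\hat b,b)=f(\hat b)+f^*(\nabla f(b))-\langle\nabla f(b),\hat b\rangle$, and $f^*$ is superlinear because $f$ is finite. Thus (14) bounds $\nabla f(b)$, which bounds $b$ because $f$ is superlinear.

Let $\eta_1=1$. For $t\ge2$, let $\eta_t^2$ be $t^{-2}$ plus the sum of the divergences $D_f(b',b)$ in round $t$. Then $\sum_t\eta_t^2<\infty$. Put $S_t=\sum_{j\le t}\eta_j$ and $L_t=\ln(e+t)$. Consecutive outputs in round $t$ satisfy
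$$\|b'-b\|=O(\eta_tL_t^{\gamma_1/2}),\qquad \|\nabla f(b')-\nabla f(b)\|=O(\eta_tL_t^{\gamma_2/2}).\tag{15}$$
The first estimate is trivial if $\|b'-b\|\le1/t$, and otherwise follows from the lower bound in (3). For the second, use
$$0\le D_f(b'+z,b)=D_f(b',b)+\langle\nabla f(b')-\nabla f(b),z\rangle+D_f(b'+z,b').$$
Choose $z$ opposite to the gradient difference, with $\|z\|=\eta_tL_t^{-\gamma_2/2}$. Then $\Lambda(\|z\|)=O(L_t)$, so the last term is $O(\eta_t^2)$ by (3), and the estimate follows.

An update changes one $\lambda_i$ by $\nabla f(b)-\nabla f(b')$. By (15), at the end of round $t$ we have $\|\lambda_i\|=O(S_tL_t^{\gamma_2/2})$, and therefore
$$\|b-b_i\|+|\langle\lambda_i,b-b_i\rangle|=O(L_t\eta_tS_t).$$
Hardy's inequality $\sum_t(S_t/t)^2\le4\sum_t\eta_t^2$ and Cauchy–Schwarz give $\sum_t\eta_tS_t/t<\infty$. Since $\sum_t1/(tL_t)=\infty$, the quantity $L_t\eta_tS_t$ tends to zero along a subsequence.

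Pass to a further subsequence on which $b$, and hence every $b_i$, tends to a point $b^\infty$. Lower semicontinuity gives $\lim W\ge f(b^\infty)+\sum_ih_i(b^\infty)\ge\mathrm{OPT}$. By monotonicity of $W$ and (14), $D_f(\hat b,b)\to0$ along the entire sequence. Hence $b\to\hat b$.

Algorithm 2 is Algorithm 1 on the product space, with objective $\frac1n\sum_if(b_i)$, first block $\sum_ih_i(b_i)$, and second block the indicator of $\{b_1=\dots=b_n\}$. Condition (3) is preserved under such separable sums. Both of its bounds are increasing in $\xi$ and change by a bounded factor when $\xi$ does, so one can compare with the block of largest displacement. □

### B.2 The Logarithmic Kernels

**Proof of Corollary (a):** The kernel with $\varphi''(x)=\Lambda(|x|)^\gamma$ is admissible, and for $x>0$,
$$\frac{|x\varphi'''(x)|}{\varphi''(x)}=\frac{|\gamma|}{(1+ex)\Lambda(x)}.$$
If $|\gamma|>2$, condition (4) holds near zero with any exponent in $(2,|\gamma|)$, and Theorem 2 applies.

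For $|\gamma|\le2$ it suffices to check (3) in one variable. There $D_\varphi(x,x')$ is the integral of $|x-\zeta|\varphi''(\zeta)$ over the interval between $x$ and $x'$, of length $\xi$.

If $\gamma\ge0$, then
$$\xi^2/2\le D_\varphi\le2\xi\int_0^\xi\Lambda(\zeta)^\gamma d\zeta=O(\xi^2\Lambda(\xi)^\gamma).$$

If $\gamma<0$, then $D_\varphi\le\xi^2/2$. A subset of the interval of measure at least $\xi/4$ has both $|x-\zeta|\ge\xi/2$ and $|\zeta|\ge\xi/8$. Hence $D_\varphi\ge\xi^2\Lambda(\xi/8)^\gamma/8$.

In both cases Theorem 1 applies. □

### B.3 The Rescaled Algorithm

**Proof of Theorem 3:** Each subproblem has a unique minimizer for every message, so $Q$ is differentiable and its gradient in $\mu_i$ is $b_i$. For the entropy, $b_i$ is positive, because the domain of $h_i$ contains a positive vector and $\varphi'(0^+)=-\infty$.

After rescaling, either $\mu=0$ or the derivative of $Q$ in the direction $\mu$ is nonnegative. In both cases $\sum_i\langle\mu_i,b_i\rangle\ge0$, so
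$$\sum_i\big(\tfrac1nf(b_i)+h_i(b_i)\big)\le Q(\mu)\le\mathrm{OPT}.\tag{16}$$
Each $h_i$ has an affine minorant and $f$ is superlinear, so the $b_i$ are bounded.

Let $\mu'$ be the messages at the end of the round. Define $z$ by $\nabla f(z)=\frac1n\sum_i\nabla f(b_i)$. This point is also bounded, being the coordinatewise geometric mean of the $b_i$ in the entropy case.

In $Q(\mu')$, replace each $h_i$ by its minorant $h_i(b_i)+\langle\lambda_i,\cdot-b_i\rangle$. Since $\lambda_i+\mu_i'=-\frac1n\nabla f(z)$, every resulting minimum is attained at $z$. Substituting gives
$$Q(\mu')\ge Q(\mu)+\frac1n\sum_iD_f(z,b_i).$$
Rescaling never decreases $Q$, so $D_f(z,b_i)\to0$. It follows that $\|z-b_i\|\to0$, by compactness and strict convexity for admissible $f$, and by strong convexity on bounded sets for the entropy.

Every cluster point of $(b_1,\dots,b_n)$ thus has equal components. By (16) and lower semicontinuity, their common value is $\hat b$. □
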